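# Derandomizing Matrix Game Solvers in Nearly Input Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix games include zero-sum games and maximum-margin classification. Randomized algorithms solve an $m\times n$ game to accuracy $\varepsilon$ in time $\tilde O((m+n)\varepsilon^{-2})$. Deterministic first-order methods pay the input size $mn$ times a power of $1/\varepsilon$, and the power $2/3$ is optimal for methods based on matrix–vector products. We show that no power is needed. We solve both problems deterministically in time $\tilde O\big(mn+(m+n)\varepsilon^{-O(1)}+2^{O(\log^2(1/\varepsilon))}\big)$, and in time $\tilde O\big(mn\,\varepsilon^{-c}+(m+n)\,\mathrm{poly}(1/\varepsilon)\big)$ for every fixed $c>0$. The algorithms use a cheap surrogate of the matrix to propose sparse moves, and evaluate those moves on the true matrix.

## 1 Introduction

A matrix game asks for a saddle point of $y^\top Ax$ over two simple convex sets. With two simplices it is a zero-sum game, which is also the margin problem behind boosting. With a simplex and a Euclidean ball it is the hard-margin support vector machine.

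Randomized and deterministic algorithms for these problems are far apart. Grigoriadis and Khachiyan (1995) gave a sublinear randomized algorithm for zero-sum games, and proved that a deterministic one must read $\Omega(mn)$ entries when $\varepsilon<1/2$. Known deterministic first-order methods read the whole matrix $\mathrm{poly}(1/\varepsilon)$ times. This leaves a basic question: *for which $c$ is there a deterministic algorithm with running time $\tilde O(mn\,\varepsilon^{-c}+(m+n)\,\mathrm{poly}(1/\varepsilon))$?*

The value $c=1$ has been known for two decades. Karmarkar, O'Carroll and Sidford (2026a) reduced the number of matrix–vector products to $\tilde O(\varepsilon^{-2/3})$ and left running time open. Their approach cannot give $c<2/3$, because that many products are necessary (Kornowski and Shamir, 2025).

Our main contribution is that **every $c>0$ is attainable, and so is $c=0$ at the price of an additive term that depends only on $\varepsilon$**. Section 3 presents the algorithms and Section 4 gives their guarantees.

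| Method | Deterministic | Time, up to logarithms |
|---|---|---|
| Grigoriadis and Khachiyan (1995); Clarkson et al. (2012) | no | $(m+n)\varepsilon^{-2}$ |
| Carmon et al. (2019) | no | $mn+\sqrt{mn(m+n)}\,\varepsilon^{-1}$ |
| Nemirovski (2004); Nesterov (2005) | yes | $mn\,\varepsilon^{-1}$ |
| Karmarkar et al. (2026a) | yes | $mn\,\varepsilon^{-2/3}$ for the products alone |
| This paper | yes | $mn+(m+n)\varepsilon^{-O(1)}+2^{O(\log^2(1/\varepsilon))}$ |

**Related Literature.**

**Solvers for Matrix Games:** Karmarkar et al. (2026b) give randomized classification algorithms with the optimal number of products and improved work and depth. They ask whether those bounds can be obtained deterministically. Wu and Fang (2026) prove lower bounds on the number of products for randomized algorithms. Deterministic interior point methods (van den Brand, 2020) depend logarithmically on $1/\varepsilon$, but are polynomially superlinear in the input size. Our outer loops derandomize the sampling steps of Grigoriadis and Khachiyan (1995) and Clarkson et al. (2012), in the manner of pessimistic estimators (Raghavan, 1988). The difficulty is that evaluating the natural estimator takes a full pass over $A$.

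**Deterministic Matrix Approximation:** Frequent Directions (Liberty, 2013) and algorithmic weak regularity (Fox et al., 2019) cost the input size times a power of the inverse accuracy, which is the overhead we must avoid. We use greedy Nyström pivoting (Farahat et al., 2011) inside groups of rows.

**Rectangular Matrix Multiplication:** Lotti and Romani (1983) showed that the exponent of a $b\times b^r$ by $b^r\times b$ product is $r+1+o(1)$ as $r\to\infty$. We need a quantitative form that is uniform in $r$, and prove one as a tool in Appendix A. Its ingredients are standard: approximate bilinear identities (Bini et al., 1979), Yates's algorithm, and the zeroing out of conflicting blocks (Coppersmith and Winograd, 1990).

**Error Correction:** Our classification algorithm adds the unfitted part of each target to the next target. This device appears in boosting in Grubb and Bagnell (2011) and in the corrected residual of Lu et al. (2020). Here it controls the norm of the classifier.

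## 2 Matrix Games

Let $A\in\mathbb R^{m\times n}$ have rows $a_1,\dots,a_m$, with $m,n\ge3$, and let $\varepsilon\in(0,1/2]$. We write $\Delta_m$ for the simplex, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The game is $\max_{x\in\mathcal X}\min_{y\in\Delta_m}y^\top Ax$, in one of two settings:

- **Zero-sum games:** $\mathcal X=\Delta_n$ and $|A_{ij}|\le1$.
- **Margin games:** $\mathcal X$ is the unit ball and $\|a_i\|\le1$. If $a_i$ is an example multiplied by its label, then $\min_i(Ax)_i$ is the margin of the classifier $x$.

An *$\varepsilon$-solution* is a pair $(x,y)\in\mathcal X\times\Delta_m$ with
$$\operatorname{gap}(x,y):=\max_{x'\in\mathcal X}y^\top Ax'-\min_i(Ax)_i\le\varepsilon .$$
Time counts real arithmetic operations, comparisons, square roots, exponentials and array accesses. The notation $\tilde O$ hides powers of $\log(mn/\varepsilon)$.

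### 2.1 Exponential Weights

Both algorithms use the following standard regret bound.

**Lemma 2.1.** *Let $\ell^1,\dots,\ell^T\in\mathbb R^m$ satisfy $\eta\|\ell^t\|_\infty\le1$, and define $y^t\in\Delta_m$ by $y^t_i\propto\exp(-\eta\sum_{t'<t}\ell^{t'}_i)$. Then*
$$\sum_t\langle y^t,\ell^t\rangle\le\min_i\sum_t\ell^t_i+\frac{\ln m}{\eta}+\eta\sum_t\sum_i y^t_i(\ell^t_i)^2 .$$

*Proof.* We have $e^{-z}\le1-z+z^2$ for $|z|\le1$. So in round $t$ the logarithm of the total weight changes by at most $-\eta\langle y^t,\ell^t\rangle+\eta^2\sum_iy^t_i(\ell^t_i)^2$. It starts at $\ln m$ and ends at a value of at least $-\eta\min_i\sum_t\ell^t_i$. ∎

## 3 Deterministic Game Solvers

### 3.1 First Attempt: Playing with exact products

In the randomized algorithm for zero-sum games, both players keep exponential weights $x^t,y^t$ and sample one action per round. A round takes time $O(m+n)$, and there are $\tilde O(\varepsilon^{-2})$ rounds.

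The analysis uses only that a sampled column is, in expectation, as good against $y^t$ as the mixture $x^t$. If $A^\top y^t$ were free, we could take its largest entry instead of sampling. But this product costs $mn$, and our budget is about $mn\,\varepsilon^2$ per round.

### 3.2 Main Setting: Playing with a surrogate

**Definition 3.1.** Let $B\ge1$ be an integer, $\delta\in(0,1/2]$ and $K=B/\delta$. A *$(B,\delta)$-surrogate* of $A$ is a matrix $L$ with $\|A-L\|\le\|A\|_F/K$, represented so that multiplying a vector by $L$ or $L^\top$ takes time $O(mn/B+(m+n)K^5)$.

Given $y\in\Delta_m$, write $y=y'+y''$, where $y'$ keeps the entries larger than $B/m$. Define
$$\operatorname{est}(y)=A^\top y'+L^\top y'' .$$
The vector $y'$ has at most $m/B$ nonzero entries, so $\operatorname{est}(y)$ takes time $O(mn/B+(m+n)K^5)$. Since $\|y''\|^2\le B/m$,
$$\|\operatorname{est}(y)-A^\top y\|\le\frac{\delta\,\|A\|_F}{\sqrt{Bm}}.\tag{1}$$

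We cannot simply solve the game $L$. Replacing one column of a sign matrix by all ones is a perturbation of norm at most $2\sqrt m$. A surrogate may ignore it, yet it raises the value of the game to $1$. We therefore use $L$ only to form a shortlist. The shortlist may miss the best response, but it always contains a response nearly as good as the player's current mixture.

> **Respond$(A,L,x,y)$**
>
> (1) Compute $\tilde v=\operatorname{est}(y)$.
>
> (2) Let $S$ contain the $\lceil n/B\rceil$ columns with the largest $\tilde v_j$, and all columns with $x_j>B/n$.
>
> (3) Compute $(A^\top y)_j$ exactly for $j\in S$ and return a maximizer.

> **Algorithm 1: Zero-sum solver**
>
> **Initialization.** Set $B=\lceil\varepsilon^{-2}\rceil$, $\delta=\varepsilon/16$, $\eta=\varepsilon/4$ and $T=\lceil16\varepsilon^{-2}\ln(mn)\rceil$. Build a $(B,\delta)$-surrogate $L$.
>
> For $t=1,\dots,T$ do:
>
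> (1) Set $y^t_i\propto\exp(-\eta\sum_{t'<t}A_{i,j_{t'}})$ and $x^t_j\propto\exp(\eta\sum_{t'<t}A_{i_{t'},j})$.
>
> (2) Set $j_t=\text{Respond}(A,L,x^t,y^t)$ and $i_t=\text{Respond}(-A^\top,-L^\top,y^t,x^t)$.
>
> **Output.** $\bar x=\frac1T\sum_te_{j_t}$ and $\bar y=\frac1T\sum_te_{i_t}$.

### 3.3 Margin Games: Playing with corrected targets

On the ball there is a second difficulty. A move supported on a $1/B$ fraction of the coordinates may need norm $\sqrt B$ to imitate a unit vector. An average of such moves need not be feasible.

We handle this in two ways. We carry the accumulated difference between intended and actual moves into the next choice. We also restart, so that the moves represent only the remaining correction to the classifier. Define
$$\Phi(x,y)=\tfrac12\|x\|^2-y^\top Ax,\qquad P(x)=\max_{y\in\Delta_m}\Phi(x,y),\qquad x^\star=\arg\min_{x\in\mathbb R^n} P(x).$$
The function $P$ is $1$-strongly convex. Its minimizer is a convex combination of rows, so $\|x^\star\|\le1$. Set
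$$B=\lceil\varepsilon^{-4}\rceil,\qquad\delta=\varepsilon/256,\qquad\eta=\varepsilon^2/2000,\qquad T=\lceil2\cdot10^5B\ln m\rceil .$$
Split the coordinates into $B$ blocks of size at most $\lceil n/B\rceil$, some possibly empty. For a block $J$, let $h_J$ be the vector $h$ with all coordinates outside $J$ set to zero.

> **Algorithm 2: Refine$(x^0,R)$**
>
> **Initialization.** Set $r^0=0$.
>
> For $t=1,\dots,T$ do:
>
> (1) Set $y^t_i\propto\exp(-\eta\sum_{t'<t}\langle a_i,x^0+u^{t'}\rangle)$ and $w_J=\sum_iy^t_i\|(a_i)_J\|^2$.
>
> (2) Compute $\tilde v^t=\operatorname{est}(y^t)$. Let $h^t$ be the projection of $\tilde v^t-x^0$ onto $\{h:\|h\|\le2R\}$.
>
> (3) Form the corrected target $c^t=h^t+r^{t-1}$.
>
> (4) For each block, form the candidate $u(J)=h^t_J/\pi_J$, where $\pi_J=\frac12\big(\|h^t_J\|^2/\|h^t\|^2+1/B\big)$. If $h^t=0$, use $\pi_J=1/B$.
>
> (5) Let $J_t$ minimize
> $$\langle x^0-\tilde v^t,u(J)\rangle+2\eta\,w_J\|u(J)\|^2+\tfrac{65}{T}\|c^t-u(J)\|^2 .$$
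>
> (6) Set $u^t=u(J_t)$ and $r^t=c^t-u^t$.
>
> **Output.** $\bar x=x^0+\frac1T\sum_tu^t$ and $\bar y=\frac1T\sum_ty^t$.

> **Algorithm 3: Margin solver with restarts**
>
> **Initialization.** Build a $(B,\delta)$-surrogate, store all $\|(a_i)_J\|^2$, and set $\bar x=0$.
>
> For $R=1,\frac12,\frac14,\dots$ set $(\bar x,\bar y)\leftarrow\text{Refine}(\bar x,R)$. Stop after the first call with $R\le2\varepsilon$.
>
> **Output.** $(0,\bar y)$ if $\|A^\top\bar y\|\le\varepsilon$, and $(\bar x/\|\bar x\|,\bar y)$ otherwise.

## 4 Analysis of the Solvers

### 4.1 Cost of the Surrogate

An integer $g$ trades the overhead on the input size against an additive cost.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, for every integer $g\ge1$, a $(B,\delta)$-surrogate of any $m\times n$ matrix can be built deterministically in time*
$$O\big(g^2mn\,K^{C_0/g}\log^2K+(m+n)K^{C_0}+K^{C_0g}\big),\qquad K=B/\delta .$$

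*Proof Sketch.* The full proof is in Appendix A. Suppose $m\le n$, and split the rows into groups of $b=\mathrm{poly}(K)$. From the Gram matrix of a group, greedy pivoting finds at most $b/B$ rows whose span approximates the group. Computing the Gram matrices directly would cost $b$ operations per entry of $A$. We instead pack many columns into one array on which a Kronecker-structured transform returns the sum of their outer products. At least a $b^{-6/g}/8$ fraction of the array holds data, which gives the stated overhead.

### 4.2 Computational Guarantees

For a sufficiently large absolute constant $C$, write
$$\mathcal T_g=g^2\,mn\,\varepsilon^{-C/g}+(m+n)\,\varepsilon^{-C}+\varepsilon^{-Cg}.$$

**Theorem 4.2.** *For every integer $g\ge1$, Algorithm 1 deterministically computes an $\varepsilon$-solution of any zero-sum game in time $\tilde O(\mathcal T_g)$.*

*Proof.* We first show that Respond returns a column $j^*$ with
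$$(A^\top y)_{j^*}\ge y^\top Ax-2\delta.\tag{2}$$
Let $v=A^\top y$. Since $\|A\|_F\le\sqrt{mn}$, (1) gives $\|\tilde v-v\|\le\delta\sqrt{n/B}$. Hence at least one of the $\lceil n/B\rceil$ columns with the largest $\tilde v_j$ has $|\tilde v_j-v_j|\le\delta$. It follows that $\tilde v_j\le v_{j^*}+\delta$ for every $j\notin S$. Also $v_j\le v_{j^*}$ for $j\in S$, and $\sum_{j\notin S}x_j^2\le B/n$. By Cauchy–Schwarz,
$$\langle x,v\rangle\le v_{j^*}+\delta+\sum_{j\notin S}x_j|v_j-\tilde v_j|\le v_{j^*}+2\delta ,$$
which is (2).

The matrix $-L^\top$ is a surrogate of $-A^\top$, so (2) applies to both calls in a round. Therefore $(Ax^t)_{i_t}-(A^\top y^t)_{j_t}\le4\delta$. Apply Lemma 2.1 to the losses $Ae_{j_t}$ and to the losses $-A^\top e_{i_t}$, and add the results:
$$\operatorname{gap}(\bar x,\bar y)\le4\delta+\frac{\ln(mn)}{\eta T}+2\eta\le\varepsilon .$$

A shortlist has at most $2\lceil n/B\rceil$ columns, or $2\lceil m/B\rceil$ rows, and is found by linear-time selection. A round therefore costs $O(mn/B+(m+n)K^5)$. There are $O(B\log(mn))$ rounds and $K=\varepsilon^{-O(1)}$. Adding the cost from Theorem 4.1 completes the proof. ∎

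**Theorem 4.3.** *For every integer $g\ge1$, Algorithm 3 deterministically computes an $\varepsilon$-solution of any margin game in time $\tilde O(\mathcal T_g)$.*

*Proof Sketch.* The full proof is in Appendix B. The chosen block scores no worse than a block drawn from $\pi$, for which $u(J)$ has mean $h^t$. The terms $\|r^t\|^2$ in the scores telescope, and they pay for the excess norm caused by sparse moves. One call to Refine then reaches duality gap $R^2/8$ for $P$, which halves the distance bound $R$.

**Remark 4.1.** A constant $g\ge C/c$ gives time $\tilde O(mn\,\varepsilon^{-c}+(m+n)\,\mathrm{poly}(1/\varepsilon))$. The choice $g=\lceil\log_2(1/\varepsilon)\rceil$ gives
$$\tilde O\big(mn+(m+n)\varepsilon^{-C}+2^{O(\log^2(1/\varepsilon))}\big).$$
For zero-sum games the first term matches the lower bound of Grigoriadis and Khachiyan (1995). The lower bound on matrix–vector products is not contradicted, since we work with the entries of $A$ directly.

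**Remark 4.2.** Let $m=n$ and $\varepsilon=n^{-a}$ with $a\le1/C$. Taking $g=\lfloor1/(Ca)\rfloor$ gives time $\tilde O(n^{2+2C^2a^2})$, whereas $\varepsilon^{-2/3}$ dense products cost $n^{2+2a/3}$. In particular, the time is $\tilde O(n^2)$ for all $\varepsilon\ge2^{-\sqrt{\log_2n}}$.

## 5 Additional Discussions

### 5.1 Smooth Losses

The surrogate also removes the condition number from the leading term for problems such as ridge and logistic regression. Let
$$F(x)=\frac1m\sum_i\phi_i(\langle a_i,x\rangle)+\frac\lambda2\|x\|^2,$$
where $\|a_i\|\le1$ and $0<\lambda\le1/2$. Each $\phi_i$ is convex, and its derivative is $1$-Lipschitz and takes unit time to evaluate.

**Proposition 5.1.** *The distance to the minimizer of $F$ can be reduced by a factor $\varepsilon$ deterministically in time $\tilde O\big(mn+(m+n)\lambda^{-O(1)}+2^{O(\log^2(1/\lambda))}\big)$. Here $\tilde O$ also hides powers of $\log(1/\lambda)$.*

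*Proof.* Build a surrogate with $B=\lceil1/\lambda\rceil$, $\delta=1/15$ and $g=\lceil\log_2(1/\lambda)\rceil$. Then $\|A\|\le\sqrt m$, $\|A-L\|\le\lambda\sqrt m/15$ and $\|L\|\le2\sqrt m$. At an anchor $x^0$, compute $Ax^0$ and $\nabla F(x^0)$ exactly. Estimate $\nabla F(x^0+h)$ by
$$\nabla F(x^0)+\lambda h+\tfrac1mL^\top\big(\phi'(Ax^0+Lh)-\phi'(Ax^0)\big),$$
with $\phi'$ applied coordinatewise. The error is at most $\frac1m\|A-L\|(\|A\|+\|L\|)\|h\|\le\lambda\|h\|/5$.

Take steps of size $1/2$ along these estimates, starting from $x^0$. The distances $D_k$ to the minimizer satisfy
$$D_{k+1}\le(1-\lambda/2)D_k+\tfrac\lambda{10}(D_k+D_0).$$
Thus $D_k\le(e^{-0.4\lambda k}+1/4)D_0\le D_0/2$ for $k=\lceil4/\lambda\rceil$. These steps cost $O(mn)+(m+n)\lambda^{-O(1)}$ in total. Move the anchor and repeat $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

### 5.2 Limitations

The constant $C$ is large and we have not optimized it, so the results are asymptotic and we make no practical claim. For $\varepsilon=n^{-a}$ they improve on earlier bounds only when $a$ is below a small constant. The leading term is $mn$ and not the number of nonzero entries, so very sparse inputs need not benefit. We count real operations and do not analyze bit complexity.

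## 6 Conclusion

For dense zero-sum games and maximum-margin classification, the infimum of the deterministic exponents $c$ is zero. Two questions remain open: whether the quasi-polynomial term can be made polynomial while keeping $c=0$, and whether $mn$ can be replaced by the number of nonzero entries.

# Appendix

## A Proof of Theorem 4.1

Fix integers $s,g\ge1$, and put $b=2^s$ and $d=sg$. We use the following notation.

- There are $d$ *sites*, arranged in $s$ rows of length $g$.
- A *letter* is one of the nine elements of $\{*,0,1\}^2$. The *left* letters are $(0,*)$ and $(1,*)$. The *right* letters are $(*,0)$ and $(*,1)$.
- A *word* assigns a letter to each site, so there are $9^d$ words.
- A *path* $p\in\{1,\dots,g\}^s$ selects one site in each row.
- A *slot* $(p,\omega)$ is a path $p$ together with an assignment $\omega$ of letters to the $d-s$ sites off $p$.

For $\alpha\in\{0,1\}^s$, the word $\operatorname{left}(p,\omega,\alpha)$ equals $\omega$ off $p$ and has the letter $(\alpha_l,*)$ at the $l$-th site of $p$. The word $\operatorname{right}(p,\omega,\alpha)$ has $(*,\alpha_l)$ there instead.

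The first lemma computes one matrix product for every path at once.

**Lemma A.1.** *Let $Y,Z$ be real arrays indexed by words. In time $O(d^29^d)$ one can compute, for all paths $p$ and all $\alpha,\beta\in\{0,1\}^s$,*
$$F(p,\alpha,\beta)=\sum_\omega Y_{\operatorname{left}(p,\omega,\alpha)}\,Z_{\operatorname{right}(p,\omega,\beta)} .$$

*Proof.* For variables indexed by $\{*,0,1\}$, define the trilinear form
$$\Psi_\xi(X,Y,Z)=X_*(Y_*Z_*+Y_0Z_0+Y_1Z_1)+\sum_{c\in\{0,1\}}\big(X_cY_*Z_c+\xi X_cY_cZ_c\big).$$
For $\xi\ne0$ it is a sum of three products of linear forms:
$$\Psi_\xi=X_*Y_*\Big(Z_*-\frac{Z_0+Z_1}{\xi}\Big)+\sum_{c\in\{0,1\}}(X_*+\xi X_c)(Y_*+\xi Y_c)\frac{Z_c}{\xi}.\tag{3}$$
Take the Kronecker product of $2d$ such forms, two per site. Use $\Psi_\xi(X,Z,Y)$ for the first component of each letter and $\Psi_\xi(X,Y,Z)$ for the second. This gives a trilinear form in arrays indexed by words. With $Y,Z$ fixed, let $f(\xi)\in\mathbb R^{9^d}$ be its vector of coefficients in $X$. Each entry of $f(\xi)$ is a polynomial in $\xi$ of degree at most $2d$.

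Consider the monomials at $\xi=0$. At a site where $X$ has the letter $(*,*)$, the letters of $Y$ and $Z$ are equal and otherwise arbitrary. At a site where $X$ has a letter $(c,c')\in\{0,1\}^2$, the letter of $Y$ is $(c,*)$ and that of $Z$ is $(*,c')$. So $F(p,\alpha,\beta)$ is the entry of $f(0)$ at the word with letters $(\alpha_l,\beta_l)$ along $p$ and $(*,*)$ elsewhere.

For $\xi\neq0$, (3) gives $f(\xi)=U^\top\big((VY)\circ(WZ)\big)$. Here $\circ$ is the entrywise product, and $U,V,W$ are Kronecker products of $2d$ matrices of size $3\times3$. Applying these one factor at a time, as in Yates's algorithm, costs $O(d\,9^d)$. Evaluate $f$ at $\xi=1,\dots,2d+1$ and recover $f(0)$ by Lagrange interpolation. ∎

Different paths read overlapping parts of the arrays, so we must avoid conflicts. Let $\mathcal P$ be a set of paths. Call a slot $(p,\omega)$ with $p\in\mathcal P$ *private* if, for every other $p'\in\mathcal P$, the letters of $\omega$ on the sites of $p'$ off $p$ are neither all left nor all right.

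**Lemma A.2.** *In time $b^{O(g)}$ one can find a set $\mathcal P$ with at least $9^d/(8b^{1+6/g})$ private slots, and list those slots.*

*Proof.* Let $\kappa(p,p')=(2/9)^{\operatorname{dist}(p,p')}$, where $\operatorname{dist}$ is the Hamming distance. For any fixed $p$, the mean of $\kappa(p,p')$ over all paths $p'$ is
$$\mu=\Big(\frac1g+\frac29\Big(1-\frac1g\Big)\Big)^s=\Big(\frac29\Big)^s\Big(1+\frac7{2g}\Big)^s\le 9^{-s}\,b^{1+6/g}.$$
Choose $q=\lceil1/(4\mu)\rceil$ paths in turn, each minimizing the sum of $\kappa$ to the earlier ones. For the $l$-th path this sum is at most $(l-1)\mu<1/4$. Since $\kappa(p,p)=1$, the chosen paths are distinct. The sum of $\kappa$ over ordered pairs of distinct chosen paths is at most $q(q-1)\mu\le q/4$.

Fix $p\in\mathcal P$. By a union bound, the fraction of assignments $\omega$ for which $(p,\omega)$ is not private is at most $2\sum_{p'\in\mathcal P\setminus\{p\}}\kappa(p,p')$. The number of private slots is therefore at least
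$$9^{d-s}\,(q-q/2)\ge\frac{9^{d-s}}{8\mu}\ge\frac{9^d}{8b^{1+6/g}} .$$
There are $g^s\le9^d$ paths, so exhaustive search performs all these steps in time $9^{O(d)}=b^{O(g)}$. ∎

Placing one column in each private slot now gives a Gram matrix.

**Lemma A.3.** *After a setup of time $b^{O(g)}$ that depends only on $b$ and $g$, the matrix $MM^\top$ of any $M\in\mathbb R^{b\times n}$ can be computed in time $O\big(d^2(b^{1+6/g}n+b^{4g})\big)$.*

*Proof.* Index the rows of $M$ by $\{0,1\}^s$. Let $N$ be the number of private slots from Lemma A.2, and process the columns in $\lceil n/N\rceil$ batches. Within a batch, give each column $j$ its own private slot $(p,\omega)$ and set
$$Y_{\operatorname{left}(p,\omega,\alpha)}=Z_{\operatorname{right}(p,\omega,\alpha)}=M_{\alpha j}\qquad\text{for all }\alpha .$$
All other entries of $Y$ and $Z$ are zero. The array positions are tabulated during the setup.

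Suppose that $(p,\omega)$ is private and $\operatorname{left}(p,\omega,\alpha)=\operatorname{left}(p',\omega',\alpha')$ with $p'\in\mathcal P$. This word has only left letters along $p'$, so privacy forces $p'=p$. Then $\omega'=\omega$ and $\alpha'=\alpha$. The same holds for right words. Hence no entry is assigned twice, and every unoccupied slot with its path in $\mathcal P$ reads only zeros. It follows that
$$\sum_{p\in\mathcal P}F(p,\alpha,\beta)=\sum_{j\text{ in the batch}}M_{\alpha j}M_{\beta j}.$$
These sums read distinct entries of $f(0)$, so a batch costs $O(d^29^d)$ by Lemma A.1. The claim follows from $9^d/N\le8b^{1+6/g}$ and $9^d\le b^{4g}$. ∎

The next lemma extracts an approximation of $M$ from its Gram matrix alone.

**Lemma A.4.** *Let $k=\lceil K^4\rceil$. Given $G=MM^\top\in\mathbb R^{b\times b}$, one can compute in time $O(kb^2)$ a matrix $Q$ such that $\|QM\|\le\|M\|_F/K$ and $I-Q$ has at most $k$ nonzero columns.*

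*Proof.* Start with $Q=I$ and $H=G$. While $\|H\|_F>K^{-2}\operatorname{tr}G$, choose a pivot $i$ with $H_{ii}>0$ that maximizes $\|He_i\|^2/H_{ii}$, and update
$$Q\leftarrow Q-\frac{He_ie_i^\top Q}{H_{ii}},\qquad H\leftarrow H-\frac{He_ie_i^\top H}{H_{ii}} .$$
Expanding shows that the identity $H=QGQ^\top$ is preserved. So $H$ is positive semidefinite, and $H_{ii}=0$ implies $He_i=0$. Each step lowers $\operatorname{tr}H$ by
$$\max_i\frac{\|He_i\|^2}{H_{ii}}\ge\frac{\|H\|_F^2}{\operatorname{tr}H}>K^{-4}\operatorname{tr}G .$$
There are thus at most $k$ steps, each of cost $O(b^2)$. At termination,
$$\|QM\|^2=\|H\|\le\|H\|_F\le K^{-2}\|M\|_F^2 .$$
Finally, $e_i^\top Q=e_i^\top-e_i^\top(I-Q)$. By induction, only the pivot columns of $I-Q$ can be nonzero. ∎

*Proof of Theorem 4.1.* Definition 3.1 is symmetric under transposition, so assume $m\le n$. Let $k=\lceil K^4\rceil$, and let $b$ be the least power of two with $b\ge kB$. Then $b\le4K^5\le K^7$. If $m<b$, the matrix $L=A$ is already a surrogate.

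Otherwise, pad with zero rows and split the rows into at most $2m/b$ groups of $b$. For each group $M$, apply Lemmas A.3 and A.4 and replace $M$ by $(I-Q)M$. Stack the results and discard the padding to obtain $L$. For every vector $z$,
$$\|(A-L)z\|^2\le\sum_M\|QMz\|^2\le K^{-2}\|A\|_F^2\|z\|^2 .$$
Each $(I-Q)M$ is a $b\times k$ matrix times $k$ rows of $M$. A product with $L$ or $L^\top$ therefore costs $O((m/b)\,k\,(n+b))=O(mn/B+mk)$. So $L$ is a $(B,\delta)$-surrogate.

The setup costs $b^{O(g)}$ and the pivoting costs $O(mkb)$. The Gram matrices cost $O\big(d^2(b^{6/g}mn+mb^{4g})\big)$, where $d=g\log_2b$. Since $mb^{4g}\le m^2+b^{8g}\le mn+b^{8g}$, the total is as stated. ∎

## B Proof of Theorem 4.3

Consider one call to Refine with $\varepsilon\le R\le1$ and $\|x^0-x^\star\|\le R$. In particular $\|x^0\|\le2$. Write $v^t=A^\top y^t$, and let $\sigma^t=w_{J_t}\|u^t\|^2$, using the weights $w$ of round $t$. Since $\|A\|_F\le\sqrt m$, (1) gives
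$$\|\tilde v^t-v^t\|\le\delta/\sqrt B.\tag{4}$$

The first lemma compares the chosen blocks with random ones.

**Lemma B.1.** *Every move satisfies $\|u^t\|\le2R\sqrt B$, and*
$$\frac1T\sum_t\Big(\langle x^0-\tilde v^t,u^t\rangle+2\eta\sigma^t\Big)+\frac{65\|r^T\|^2}{T^2}\le\frac1T\sum_t\langle x^0-\tilde v^t,h^t\rangle+16\eta+\frac{260R^2B}{T}.\tag{5}$$

*Proof.* Fix $t$ and write $h=h^t$. The numbers $\pi_J$ sum to one, and $\sum_J\pi_Ju(J)=h$. We claim that
$$\|u(J)\|\le\sqrt B\,\|h\|\le2R\sqrt B,\qquad\pi_J\|u(J)\|^2\le2\|h\|^2\le8 .$$
Both bounds are trivial if $h=0$. Otherwise the first follows from $\pi_J\ge\|h_J\|/(\sqrt B\|h\|)$, which is the AM–GM inequality. The second follows from $\pi_J\ge\|h_J\|^2/(2\|h\|^2)$.

Since $\sum_Jw_J\le1$, the $\pi$-average of $2\eta w_J\|u(J)\|^2$ is at most $16\eta$. Next, $c^t-u(J)=r^{t-1}+(h-u(J))$, and the second summand has mean zero. The $\pi$-average of $\|c^t-u(J)\|^2$ is therefore at most $\|r^{t-1}\|^2+4R^2B$.

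The minimum score is at most the average score, so
$$\langle x^0-\tilde v^t,u^t\rangle+2\eta\sigma^t+\frac{65}T\big(\|r^t\|^2-\|r^{t-1}\|^2\big)\le\langle x^0-\tilde v^t,h^t\rangle+16\eta+\frac{260R^2B}T .$$
Averaging over $t$ gives (5). ∎

We can now bound the progress of one call.

**Lemma B.2.** *The output of Refine satisfies $P(\bar x)+\frac12\|A^\top\bar y\|^2\le R^2/8$ and $\|\bar x-x^\star\|\le R/2$.*

*Proof.* We bound the two parts of $P(\bar x)=\frac12\|\bar x\|^2-\min_i(A\bar x)_i$ separately.

For the margin, apply Lemma 2.1 to $\ell^t=A(x^0+u^t)$. Its hypothesis holds because $\eta(2+2\sqrt B)\le1$. The move $u^t$ is supported on $J_t$, so $(\ell^t_i)^2\le8+2\|(a_i)_{J_t}\|^2\|u^t\|^2$. This gives $\sum_iy^t_i(\ell^t_i)^2\le8+2\sigma^t$. By (4), $|\langle v^t-\tilde v^t,u^t\rangle|\le2R\delta$. Hence
$$-\min_i(A\bar x)_i\le\frac1T\sum_t\Big(-\langle v^t,x^0\rangle-\langle\tilde v^t,u^t\rangle+2\eta\sigma^t\Big)+2R\delta+\frac{\ln m}{\eta T}+8\eta.\tag{6}$$

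For the norm, let $\bar u$ and $\bar h$ be the averages of $u^t$ and $h^t$. The corrections telescope to $\bar u=\bar h-r^T/T$. Use $\|\bar h\|\le2R$, convexity of the squared norm, and the inequality $2Rz\le R^2/64+64z^2$ with $z=\|r^T\|/T$. We obtain
$$\tfrac12\|\bar x\|^2\le\tfrac12\|x^0\|^2+\langle x^0,\bar u\rangle+\frac1{2T}\sum_t\|h^t\|^2+\frac{R^2}{64}+\frac{65\|r^T\|^2}{T^2}.\tag{7}$$

Add (6) and (7), and apply (5):
$$P(\bar x)\le\frac1T\sum_t\Big[\Phi(x^0,y^t)+\langle x^0-\tilde v^t,h^t\rangle+\tfrac12\|h^t\|^2\Big]+2R\delta+\frac{\ln m}{\eta T}+24\eta+\frac{R^2}{64}+\frac{260R^2B}T .$$
The vector $h^t$ minimizes $\langle x^0-\tilde v^t,h\rangle+\frac12\|h\|^2$ over $\|h\|\le2R$. For every such $h$, (4) then shows that the bracket is at most $\Phi(x^0+h,y^t)+2R\delta$.

Because $R\ge\varepsilon$, each of the terms $4R\delta$, $\ln m/(\eta T)$, $24\eta$ and $260R^2B/T$ is at most $R^2/64$. Since $\Phi$ is affine in $y$,
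$$P(\bar x)\le\Phi(x^0+h,\bar y)+R^2/8\qquad\text{whenever }\|h\|\le2R.\tag{8}$$

It remains to remove the restriction on $h$. Let $\hat x$ minimize $\Phi(\cdot,\bar y)$ over the ball of radius $2R$ around $x^0$. This ball contains $x^\star$, so strong convexity and (8) give
$$\tfrac12\|\hat x-x^\star\|^2\le\Phi(x^\star,\bar y)-\Phi(\hat x,\bar y)\le P(x^\star)-P(\bar x)+R^2/8\le R^2/8 .$$
Thus $\|\hat x-x^0\|\le3R/2$, and $\hat x$ lies in the interior of the ball. It is therefore the unconstrained minimizer $A^\top\bar y$, with $\Phi(\hat x,\bar y)=-\frac12\|A^\top\bar y\|^2$. Substituting into (8) proves the first claim.

For the second claim, $P(x^\star)\ge\Phi(x^\star,\bar y)\ge-\frac12\|A^\top\bar y\|^2$. Strong convexity of $P$ then gives $\frac12\|\bar x-x^\star\|^2\le P(\bar x)-P(x^\star)\le R^2/8$. ∎

*Proof of Theorem 4.3.* Initially $\|0-x^\star\|\le1$, and every radius used is at least $\varepsilon$. By induction, Lemma B.2 applies to every call. Let $\nu=\|A^\top\bar y\|$ after the last call, which has $R\le2\varepsilon$. Then
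$$P(\bar x)+\nu^2/2\le\varepsilon^2/2 .$$

If $\nu\le\varepsilon$, then $\operatorname{gap}(0,\bar y)=\nu\le\varepsilon$. Otherwise $P(\bar x)<0$, so $\bar x\ne0$ and its normalized margin $\rho=\min_i(A\bar x)_i/\|\bar x\|$ is positive. We have $P(\bar x)=\frac12\|\bar x\|^2-\rho\|\bar x\|\ge-\rho^2/2$. Hence $\nu^2\le\rho^2+\varepsilon^2$, and the output has gap $\nu-\rho\le\varepsilon$.

For the running time, storing the block norms costs $O(mn+mB)$, and each call computes $Ax^0$ once. One round has the following costs:

- The weights $w_J$ cost $O(mB)$.
- The estimate $\tilde v^t$ costs $O(mn/B+(m+n)K^5)$.
- All $B$ scores together cost $O(n+B)$, because the candidates have disjoint supports.
- The product $Au^t$ and the update of $y^t$ cost $O(m\lceil n/B\rceil)$.

There are $O(\log(1/\varepsilon))$ calls of $O(B\log m)$ rounds each, and $K=\varepsilon^{-O(1)}$. They take time $\tilde O(mn+(m+n)\varepsilon^{-O(1)})$ in total. Adding the cost of the surrogate from Theorem 4.1 gives $\tilde O(\mathcal T_g)$. ∎
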